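\documentclass[10pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lu}{\mathbf{L^1}}
\newcommand{\Ld}{\mathbf{L^2}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tw}{T_{\mathrm{w}}}
\newcommand{\Exc}{E_{\mathrm{xc}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Multiscale Regression of Exact Kinetic and\\ Exchange Correlation Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We regress the exact grand canonical functionals of density functional theory on multiscale invariants of the density. Each invariant is quadratic where a filter sees less than one electron, and linear elsewhere. One explicit invariant is equivalent, up to universal constants, to the exchange correlation energy at strong coupling. For every $\epsilon>0$, finitely many filters and weights, together with the von Weizs\"acker term, give this energy and the kinetic energy with relative error $\epsilon$. With the Hartree term, they give the universal functional at any coupling up to $\epsilon$ times the combined size of these two energies. The same regression serves all densities of finite kinetic energy and all numbers of electrons. We obtain no bound on the number of filters. For mixed states with exactly $N$ electrons, an error of order $N^{-1/12}\int(\rho^{5/3}+\rho^{4/3})$ is added at the physical coupling. At that coupling, no regression which is stable uniformly over scales approximates the exchange correlation energy alone with a uniform relative error below one.
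\end{abstract}

\tableofcontents

\section{Introduction}

A single functional of the electronic density determines the ground state energy of every molecule \cite{HK,Lieb83}. Its Hartree term is explicit. Its kinetic and exchange correlation terms are defined by a minimization over many-electron states, and must be approximated. Machine learning does so by fitting a model to reference calculations, often with convolutions of the density as variables \cite{Snyder,LM,BK,Kelley,Skala}. One would like to know whether finitely many parameters can give a small relative error on all densities at once.

Hirn, Mallat and Poilvert \cite{HMP} proposed linear regressions on $\Lu$ norms and squared $\Ld$ norms of wavelet and scattering coefficients. They expand the Coulomb energy on the quadratic norms. The $\Lu$ norms were added on heuristic grounds, to account for exchange and correlation. They left open how their invariants are related to the kinetic and exchange correlation functionals. This paper shows which multiscale invariants can regress these functionals, and in what sense.

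Two kinds of results were available. Universal approximation theorems \cite{Cybenko,Yarotsky} apply to continuous functionals on compact sets, so the model depends on the number of electrons and on the range of length scales. The local density approximation was justified by Lewin, Lieb and Seiringer \cite{LLS}, following a kinetic lower bound of Nam \cite{Nam}. Their estimate is uniform in the number of electrons, but it gives a small relative error only for slowly varying densities. Molecular densities are not of this kind. They have cores, bonds and tails at very different scales.

We work with the grand canonical functional $F_\lambda$ of \cite{LLS}, where $\lambda\ge0$ is the strength of the repulsion. Section \ref{sec:dft} recalls its definition, along with the kinetic energy $T$ and the strong coupling exchange correlation energy $E_\infty$. Section \ref{sec:dict} explains why separate $\Lu$ and $\Ld$ norms cannot regress $T$ uniformly. We merge them into one invariant, which changes from $\Ld$ to $\Lu$ at a charge of one electron. A single such invariant gives $E_\infty$ up to universal constants. This is a two-sided form of the Lieb--Oxford inequality \cite{Lieb79,LO}.

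Our main result is proved in Section \ref{sec:main}. For each $\epsilon>0$ there is a linear regression $\widetilde F_\lambda$, made of the von Weizs\"acker and Hartree terms and of finitely many filters and weights, such that
\[
|F_\lambda(\rho)-\widetilde F_\lambda(\rho)|\le\epsilon\,\big(T(\rho)+\lambda|E_\infty(\rho)|\big)
\]
for every $\lambda\ge0$ and every $\rho$ with $\sqrt\rho\in H^1(\R^3)$. In particular $T$ and $E_\infty$ are each obtained with relative error $\epsilon$ on their whole domain. The proof cuts the density in position and in scale, into pieces with a bounded number of electrons. It relies on a version of the sliding localization of \cite{CLY,GS} whose length scale varies in space, and on a way of gluing overlapping fermionic states. The filters are then found by compactness, so their number is not estimated.

Section \ref{sec:limits} extends the regression to mixed states with a fixed, large number of electrons. It also shows that $T$ cannot be removed from the error bound. At high density, the exchange correlation energy depends on how the support of $\rho$ is connected, and stable invariants cannot see this.

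\section{Density Functional Theory}
\label{sec:dft}

A \emph{state} $\Gamma$ is a density matrix on the fermionic Fock space over $\Ld(\R^3;\C^2)$ which commutes with the electron number $\cN$. It has a one-body matrix $0\le\gamma\le1$, a density $\rho$ and a pair density $\rho^{(2)}$. We require $\tr\gamma$ and
\[
T(\Gamma)=\tfrac12\tr(-\Delta\gamma),\qquad V(\Gamma)=\frac12\iint\frac{\rho^{(2)}(u,v)}{|u-v|}\,du\,dv
\]
to be finite. The densities of states form the set $\cD=\{\rho\ge0:\sqrt\rho\in H^1(\R^3)\}$. We write $\rho(B)=\int_B\rho$. The letters $c,C$ denote positive universal constants, unless a dependence is indicated.

The universal functional \cite{Lieb83,LLS,LLS2} is
\[
F_\lambda(\rho)=\inf\{T(\Gamma)+\lambda V(\Gamma):\Gamma\text{ has density }\rho\}.
\]
The physical coupling is $\lambda=1$. The kinetic energy is $T=F_0$. The von Weizs\"acker, Hartree and exchange correlation energies are
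\[
\Tw(\rho)=\frac12\int|\nabla\sqrt\rho|^2,\quad D(\rho)=\frac12\iint\frac{\rho(u)\rho(v)}{|u-v|}\,du\,dv,\quad \Exc^\lambda=F_\lambda-T-\lambda D.
\]
For a bounded kernel $k$ we set
\[
Q_\Gamma[k]=\frac12\iint k(u,v)\,\frac{c_\Gamma(u,v)}{|u-v|}\,du\,dv,\qquad c_\Gamma=\rho^{(2)}-\rho\otimes\rho,
\]
and $Q(\Gamma)=Q_\Gamma[1]=V(\Gamma)-D(\rho)$. The strong coupling, or strictly correlated \cite{Seidl}, energy is
\[
E_\infty(\rho)=\lim_{\lambda\to\infty}\lambda^{-1}\Exc^\lambda(\rho)=\inf\{Q(\Gamma):\Gamma\text{ has density }\rho\}.
\]

We use three standard facts.
\begin{enumerate}
\item $\Tw(\rho)\le T(\rho)$ and $\int\rho^{5/3}\le C\,T(\rho)$ \cite{HO,LT}.
\item Every $0\le\gamma\le1$ with $\tr(1-\Delta)\gamma<\infty$ is the one-body matrix of a quasi-free state, for which $c_\Gamma=-|\gamma(u,v)|^2$; see \cite[Section 3.3]{LLS}. If $\tr\gamma=N$ is an integer, $\gamma$ is also the one-body matrix of a mixed $N$-electron state with $Q\le0$ \cite{Lieb81}.
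\item Let $U:\mathfrak h'\to\mathfrak h$ be a contraction, and take a density matrix on the Fock space over $\mathfrak h'$ with $k$-body matrices $\Gamma^{(k)}$. There is one over $\mathfrak h$, its \emph{localization}, with $k$-body matrices $U^{\otimes k}\Gamma^{(k)}(U^*)^{\otimes k}$ \cite{HLS,Lewin11}. It is obtained by dilating $U$ to an isometry and taking a partial trace.
\end{enumerate}
By the second fact, near minimizers of $F_\lambda$ can always be taken with $Q\le0$, and $\lambda E_\infty\le\Exc^\lambda\le0$.

Regard $\varphi(u)=\gamma^{1/2}(u,\cdot)$ as a Hilbert space valued $H^1$ function, with $|\varphi|^2=\rho$. The Pauli energy is
\[
P(\Gamma)=T(\Gamma)-\Tw(\rho)=\int\tau_\Gamma,\qquad 2\tau_\Gamma=|\nabla\varphi|^2-\big|\nabla|\varphi|\big|^2=|\varphi|^2\Big|\nabla\frac{\varphi}{|\varphi|}\Big|^2.
\]
If $f\ge0$ is bounded and $f|\varphi|\in H^1$, then $f\varphi\in H^1$, as the limit of $f|\varphi|\varphi/(|\varphi|+\delta)$ when $\delta\to0$. The last expression for $\tau_\Gamma$ gives
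\begin{equation}\label{eq:mult}
|\nabla(f\varphi)|^2-\big|\nabla|f\varphi|\big|^2=f^2\big(|\nabla\varphi|^2-\big|\nabla|\varphi|\big|^2\big).
\end{equation}
The functional $\Tw$ is subadditive and homogeneous of degree one. For locally Lipschitz $\chi_i$ with $\sum\chi_i^2=1$,
\begin{equation}\label{eq:ims}
\sum_i\Tw(\chi_i^2\rho)=\Tw(\rho)+\frac12\int\rho\sum_i|\nabla\chi_i|^2.
\end{equation}

\section{Multiscale Invariants Between $\Ld$ and $\Lu$}
\label{sec:dict}

\subsection{The Dictionary}

The invariants of \cite{HMP} are homogeneous of degree one or two in $\rho$. Any linear regression on them, with or without $\Tw$, therefore equals $at+bt^2$ at the density $t\rho$. On the other hand $T(t\rho)$ is of order $t^{5/3}$ as $t\to\infty$, by the Lieb--Thirring inequality and Lemma \ref{lem:trial} below. The relative error tends to one or to infinity. A uniform regression needs invariants which depend on the unit of charge.

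We use Huber's function \cite{Huber},
\[
\vartheta(t)=t^2-(t-1)_+^2,
\]
which equals $t^2$ on $[0,1]$ and $2t-1$ beyond. For a bounded, compactly supported filter $h\ge0$ and a scale $s>0$, define
\[
\phi_{h,s}(\rho)=s^{-3}\int_{\mathrm O(3)}\int_{\R^3}\vartheta\Big(\int h\Big(\frac{g(u-z)}{s}\Big)\rho(u)\,du\Big)\,dz\,dg,
\]
where $dg$ is the Haar probability. These functionals are invariant to isometries. For smooth $h$ they are also Lipschitz continuous to deformations. Indeed, pushing $\rho$ forward by $u+\xi(u)$, with $\|\nabla\xi\|_\infty\le1/2$, changes $\phi_{h,s}$ by at most $C_h\|\nabla\xi\|_\infty\|\rho\|_1$, as one sees by substituting $z+\xi(z)$ for $z$.

\subsection{Size of the Exchange Correlation Energy}

Put the measure $dB=(2\pi)^{-1}s^{-5}\,dz\,ds$ on the balls $B=B(z,s)$. Then
\begin{equation}\label{eq:balls}
\int_{B\ni u,v}dB=\frac1{2|u-v|},\qquad\int_{B\ni u,\ s\ge a}dB=\frac2{3a}.
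\end{equation}
The first identity is due to Fefferman and de la Llave \cite{FL}. It gives $D(\rho)=\int\rho(B)^2dB$. Replacing the square by $\vartheta$ defines
\[
S(\rho)=\int\vartheta(\rho(B))\,dB=\frac1{2\pi}\int_0^\infty s^{-1}\phi_{h_0,s}(\rho)\,\frac{ds}s,
\]
where $h_0$ is the indicator of the unit ball. We also set
\[
p_\rho(u)=\int_{B\ni u}\min(1,\rho(B))\,dB,\qquad\text{so that}\qquad\tfrac12S(\rho)\le\int\rho\,p_\rho\le S(\rho).
\]
If $\rho^*$ is the Hardy--Littlewood maximal function, then $p_\rho\le C(\rho^*)^{1/3}$. Hence $S(\rho)\le C\int\rho^{4/3}$. The reverse inequality fails, so the Lieb--Oxford bound $|E_\infty|\le C\int\rho^{4/3}$ has no converse. The invariant $S$ bounds $E_\infty$ on both sides.

\begin{theorem}\label{thm:size}
There is $c>0$ such that $c\,S(\rho)\le-E_\infty(\rho)\le S(\rho)$ for all $\rho\in\cD$.
\end{theorem}

The proof uses three lemmas, which are needed again later. The first is a weighted form of a standard argument for Lieb--Oxford bounds.

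\begin{lemma}\label{lem:lower}
If $k$ is a bounded, continuous, positive definite kernel and $k\ge0$ pointwise, then $Q_\Gamma[k]\ge-\int k(u,u)\rho(u)p_\rho(u)\,du$.
\end{lemma}

\begin{proof}
By \eqref{eq:balls}, $Q_\Gamma[k]=\int dB\iint_{B\times B}k\,c_\Gamma$. Let $\xi$ be the random counting measure of the electrons minus $\rho$, and $m=\int_Bk(u,u)\rho$. Then $\iint_{B\times B}k\,c_\Gamma+m=\E\iint_{B\times B}k\,d\xi\,d\xi\ge0$. Dropping $\rho^{(2)}$ and using $2k(u,v)\le k(u,u)+k(v,v)$ also gives $\iint_{B\times B}k\,c_\Gamma\ge-\rho(B)m$.
\end{proof}

As in \cite{CDS,JLM}, local scales are measured by
\[
R_t(u)=\inf\{r:\rho(B(u,r))\ge t\}.
\]
This function is either identically infinite, or else $1$-Lipschitz, bounded away from zero and divergent at infinity. The second case holds when $\int\rho>t$.

\begin{lemma}\label{lem:radii}
For $t>0$ and $K\ge1$,
\[
\int\frac\rho{R_t^2}\le\frac C{t^{2/3}}\int\rho^{5/3},\qquad\int\frac\rho{R_t}\le\frac{C\,S(\rho)}{\min(1,t)},\qquad\int\frac\rho{R_{Kt}}\le\frac C{K^{1/3}}\int\frac\rho{R_t}.
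\]
\end{lemma}

\begin{proof}
The first bound follows from $t\le CR_t^3\rho^*$. The balls which contain $B(u,R_t(u))$ contribute at least $c\min(1,t)/R_t(u)$ to $p_\rho(u)$, which gives the second.

For the third, assume $K\ge2$ and tile space by cubes of side $a$. If a cube meets $\{R_{Kt}\le a\}$, its triple has mass at least $Kt$. Divide the triple into $n^3$ equal cubes, with $n=\lfloor(K/2)^{1/3}\rfloor$. Those of mass at least $t$ carry half of its mass or more, and $R_t\le6a/n$ on them. Thus $\rho(\{R_{Kt}\le a\})\le54\,\rho(\{R_t\le6a/n\})$. Integrate against $a^{-2}da$.
\end{proof}

\begin{lemma}\label{lem:trial}
Let $\rho\in\cD$. Let $r$ be $1$-Lipschitz and bounded away from zero, with $\rho(B(u,r(u)))\le1$ for all $u$. There is a state of density $\rho$ with
\[
P(\Gamma)\le C\int\frac\rho{r^2},\qquad\rho^{(2)}(u,v)\le\rho(u)\rho(v)\min\Big(1,\frac{C|u-v|^2}{r(u)^2}\Big).
\]
If $\int\rho\le1$, there is a state of density $\rho$ with $P=V=0$. Hence every $\rho\in\cD$ has a state with $P\le C\int\rho^{5/3}$ and $Q\le0$.
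\end{lemma}

\begin{proof}
Take a smooth Whitney partition $\sum\chi_i^2=1$ of bounded overlap, with $\chi_i\ge0$ supported in $B(u_i,r(u_i)/2)$ and $|\nabla^j\chi_i|\le Cr^{-j}$ for $j=1,2$. In one spin component, let $\gamma=\sum_i|\chi_i\sqrt\rho\rangle\langle\chi_i\sqrt\rho|$. The Cauchy--Schwarz inequality gives $\langle f,\gamma f\rangle\le\sum\|\chi_if\|^2$, so $\gamma\le1$. Take the quasi-free state. The bound on $P$ is \eqref{eq:ims}. Moreover $\rho^{(2)}=(1-g^2)\rho\otimes\rho$, where $1-g(u,v)=\frac12\sum(\chi_i(u)-\chi_i(v))^2\le C|u-v|^2/r(u)^2$.

If $\int\rho\le1$, use the single function $\chi=1$. Otherwise the last assertion follows with $r=R_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Lemma \ref{lem:lower} with $k=1$ gives $E_\infty\ge-S$. If $\int\rho\le1$ then $E_\infty=-D=-S$. Otherwise Lemma \ref{lem:trial} gives $E_\infty\le-J/4$, where, for a small universal $a>0$,
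\[
J=\iint_{|u-v|\le aR_1(u)}\frac{\rho(u)\rho(v)}{|u-v|}\,du\,dv.
\]
Splitting $p_\rho(u)$ at the radius $aR_1(u)/2$ gives $S\le J+C\int\rho/R_1$. By Lemma \ref{lem:radii} there is a universal $t<1$ with $\int\rho/R_1\le\frac a2\int\rho/R_t$. The set $\{R_t>aR_1\}$ then carries at most half of $\int\rho/R_t$. Therefore
\[
J\ge t\int_{\{R_t\le aR_1\}}\frac\rho{R_t}\ge\frac t2\int\frac\rho{R_1},
\]
and $S\le CJ$.
\end{proof}

\section{Regression of Kinetic and Exchange Correlation Functionals}
\label{sec:main}

The following theorem shows that finitely many further filters turn this equivalence into an approximation, at every coupling.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are nonnegative filters $h_1,\dots,h_M\in C_c^\infty(\R^3)$ and real functions $w_1,\dots,w_M$ on $[0,\infty]$ with the following properties. Each $w_m$ is a step function with finitely many steps, constant near $0$ and near $\infty$. The regression
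\[
\widetilde F_\lambda=\Tw+\lambda D-\lambda S+\sum_{m=1}^M\int_0^\infty\Big(\frac1{s^2}+\frac\lambda s\Big)\,w_m(\lambda s)\,\phi_{h_m,s}\,\frac{ds}s
\]
satisfies, for all $\rho\in\cD$ and all $\lambda\ge0$,
\begin{equation}\label{eq:main}
|F_\lambda(\rho)-\widetilde F_\lambda(\rho)|\le\epsilon\,\big(T(\rho)+\lambda|E_\infty(\rho)|\big).
\end{equation}
\end{theorem}

For fixed $\lambda$, the sum is a linear regression on a finite dictionary, with one invariant for each filter and each step. Setting $\lambda=0$, or dividing by $\lambda\to\infty$, gives relative errors.

\begin{corollary}\label{cor:relative}
Let $\Phi_m^{(j)}=\int_0^\infty s^{-j}\phi_{h_m,s}\,ds/s$. On all of $\cD$,
\[
\Big|T-\Tw-\sum_{m}w_m(0)\,\Phi^{(2)}_m\Big|\le\epsilon\,T,\qquad
\Big|E_\infty+S-\sum_{m}w_m(\infty)\,\Phi^{(1)}_m\Big|\le\epsilon\,|E_\infty|.
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
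Set
\[
A_\lambda=F_\lambda-\Tw-\lambda D=\inf_\Gamma(P+\lambda Q),\quad \cE_\lambda=A_\lambda+\lambda S,\quad W_\lambda=\int\rho^{5/3}+\lambda S.
\]
We must regress $\cE_\lambda$. By Theorem \ref{thm:size}, $W_\lambda\le C(T+\lambda|E_\infty|)$. By Lemma \ref{lem:trial},
\begin{equation}\label{eq:zero}
\cE_\lambda(\rho)=0\quad\text{if }\int\rho\le1.
\end{equation}
Let $\rho_{s,z}(u)=s^3\rho(z+su)$. Scaling gives $\cE_\lambda(\rho)=s^{-2}\cE_{\lambda s}(\rho_{s,z})$.

For $L\ge4$, let $b$ be the trapezoid function which vanishes outside $[0,1]$ and equals one on $[1/L,1-1/L]$. For $t\in[\frac14,\frac12]$ define
\begin{equation}\label{eq:piece}
\sigma_t[\rho](u)=\rho(u)\,\sin^2\Big(\frac\pi2\,b\Big(-\frac{\log(L^2R_t(u))}{L^2}\Big)\prod_{i=1}^3b(u_i)\Big).
\end{equation}
This is the part of $\rho$ in the unit cube whose local scale lies between $L^{-2}e^{-L^2}$ and $L^{-2}$. The next lemma, proved in Appendix \ref{app:split}, says that $\cE_\lambda$ is nearly additive over such pieces.

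\begin{lemma}\label{lem:split}
For every $\delta>0$ there is $L$ such that, for all $\rho\in\cD$, $\lambda\ge0$ and $t\in[\frac14,\frac12]$,
\begin{gather}
\Big|\cE_\lambda(\rho)-\frac1{L^2}\iint s^{-2}\cE_{\lambda s}(\sigma_t[\rho_{s,z}])\,\frac{dz\,ds}{s^4}\Big|\le\delta\,W_\lambda(\rho),\label{eq:split}\\
\frac1{L^2}\iint s^{-2}\Tw(\sigma_t[\rho_{s,z}])\,\frac{dz\,ds}{s^4}\le C\,T(\rho).\label{eq:splitW}
\end{gather}
\end{lemma}

Fix $\delta$ and $L$. Let $a_\lambda(\rho)$ be the average of $L^{-2}(1+\lambda)^{-1}\cE_\lambda(\sigma_t[\rho])$ over $t\in[\frac14,\frac12]$, and let $e(\rho)$ be the average of $\Tw(\sigma_t[\rho])$. Write $\omega(m)=\min(m^2,m^{7/6})$, and $|y|=\sum|y_i|$ for $y\in\R^d$. The second lemma, proved in Appendix \ref{app:local}, reduces $a_\lambda$ to a function of finitely many averages of $\rho$.

\begin{lemma}\label{lem:finite}
For every $\eta>0$ there are smooth $\psi_1,\dots,\psi_d\ge0$, supported in $B(0,6)$ with $\sum\psi_i\le1$, and a continuous function $G$ with compact support in $(\R_+^d\setminus\{0\})\times[0,\infty]$, such that $y(\rho)=(\int\psi_i\rho)_{i\le d}$ satisfies
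\[
|a_\lambda(\rho)-G(y(\rho),\lambda)|\le\eta\,\omega(|y(\rho)|)+\frac{\eta\,e(\rho)}{1+\lambda}\qquad(\rho\in\cD,\ \lambda\ge0).
\]
\end{lemma}

Take $\eta=\delta/L^2$. We expand $G$ by a weighted form of Cybenko's duality argument \cite{Cybenko}. Let $X$ be the space of continuous functions on $\R^d_+\setminus\{0\}$ which are $o(\omega(|y|))$ at zero and at infinity, with norm $\sup|\cdot|/\omega$. For $\alpha\in\R_+^d$ and $0<\beta<\beta'$, it contains
\[
\beta'^2\vartheta\Big(\frac{\alpha\cdot y}{\beta'}\Big)-\beta^2\vartheta\Big(\frac{\alpha\cdot y}\beta\Big)=2\int_\beta^{\beta'}(\alpha\cdot y-x)_+\,dx.
\]
These functions span a dense subspace. Indeed, suppose that a measure $\nu$ with $\int\omega\,d|\nu|<\infty$ annihilates them. Then $\int(\alpha\cdot y-x)_+d\nu=0$ for all $x>0$. Integration against $e^{-x}dx$ gives $\int(e^{-\alpha\cdot y}-1+\alpha\cdot y)\,d\nu=0$. Two derivatives in the direction $(1,\dots,1)$ give $\int|y|^2e^{-\alpha\cdot y}d\nu=0$ whenever all $\alpha_i>0$. Hence $\nu=0$.

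The map $\lambda\mapsto G(\cdot,\lambda)$ is continuous from the compact interval $[0,\infty]$ to $X$. There are therefore $\alpha_1,\dots,\alpha_M\in\R_+^d$, and step functions $w_m$ as in the statement, with
\begin{equation}\label{eq:ridge}
\Big|G(y,\lambda)-\sum_mw_m(\lambda)\,\vartheta(\alpha_m\cdot y)\Big|\le\delta\,\omega(|y|).
\end{equation}
With $h_m=\sum_i\alpha_{m,i}\psi_i$, we have $\alpha_m\cdot y(\rho_{s,z})=\int h_m((u-z)/s)\rho(u)\,du$.

It remains to sum the errors over positions and scales. We claim that
\begin{equation}\label{eq:sum}
\iint\Big(\frac1{s^2}+\frac\lambda s\Big)\,\omega\big(\rho(B(z,6s))\big)\,\frac{dz\,ds}{s^4}\le C\,W_\lambda(\rho).
\end{equation}
A ball of mass at least $K$ which contains $u$ has radius at least $R_K(u)/2$. Thus
\begin{equation}\label{eq:heavy}
\int_{\rho(B)\ge K}s^{-j}\rho(B)\,dB\le C\int\rho\,R_K^{-1-j},\qquad j=0,1.
\end{equation}
Integrating the left side against $d\min(K,K^{1/6})$ gives $\int s^{-j}\omega(\rho(B))\,dB$. For $j=1$, Lemma \ref{lem:radii} bounds the result by $C\int\rho^{5/3}$. For $j=0$ it bounds the part $K\ge1$ by $CS$, and the part $K\le1$ equals $\int\rho\,p_\rho\le S$. This proves \eqref{eq:sum}. It also shows that all integrals in the theorem and its corollary converge absolutely.

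Average \eqref{eq:split} over $t$, and insert Lemma \ref{lem:finite} and \eqref{eq:ridge} at $(\rho_{s,z},\lambda s)$. By \eqref{eq:splitW} and \eqref{eq:sum}, the total error is at most $C\delta(W_\lambda+T)$. The functionals $\cE_\lambda$, $W_\lambda$ and $T$ are invariant under $\mathrm O(3)$, so we may average the inequality over this group. This gives \eqref{eq:main} with $\epsilon=C\delta$.
\end{proof}

\section{Range of Validity}
\label{sec:limits}

\subsection{Fixed Number of Electrons}

When $\int\rho=N$ is an integer, Lieb's functional $F^N_\lambda(\rho)$ restricts the infimum to mixed states with exactly $N$ electrons. It coincides with the Hohenberg--Kohn functional on ground state densities \cite{Lieb83}. We have $F_0^N=F_0$ by the second fact of Section \ref{sec:dft}. The following theorem, proved in Appendix \ref{app:canon}, transfers the regression to $F^N_\lambda$.

\begin{theorem}\label{thm:canon}
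If $\rho\in\cD$ and $\int\rho=N$ is a positive integer, then for all $\lambda\ge0$,
\[
0\le F_\lambda^N(\rho)-F_\lambda(\rho)\le CN^{-1/12}\int(\rho^{5/3}+\lambda\rho^{4/3}).
\]
\end{theorem}

Since the error is controlled on every density, the regression can be minimized. Consider a neutral molecule $x=\{r_k,z_k\}_k$ with positive integer charges, and let $N=\sum z_k$. Let $f(x)$ be its ground state energy, including nuclear repulsion. Let $\tilde f(x)$ be the value obtained when $\widetilde F_1$ replaces $F_1^N$ in the minimization over densities of mass $N$.

\begin{corollary}
If $f(x)\le0$ and $\epsilon'=\epsilon+N^{-1/12}\le c$, then $|\tilde f(x)-f(x)|\le C\epsilon'\sum_kz_k^{7/3}$.
\end{corollary}

\begin{proof}
Since $\int\rho^{4/3}\le C(T+N)$, we have $|\widetilde F_1-F_1^N|\le a(T+N)$ with $a=C\epsilon'\le1/2$. Let $f_\theta$ be the ground state energy when the kinetic operator is multiplied by $\theta$. Then $f_{1-a}-aN\le\tilde f\le f_{1+a}+aN$. The function $f_\theta$ is concave and nondecreasing, so $|f_{1\pm a}-f_1|\le2a(f_1-f_{1/2})$. Stability of matter \cite{LT} gives $f_{1/2}\ge-C\sum z_k^{7/3}$.
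\end{proof}

\subsection{Instability of Exchange at High Density}

One may ask for a small error relative to $\Exc=\Exc^1$ alone. Write $\rho_\kappa=\kappa^3\rho(\kappa\,\cdot)$. Call a functional $\Phi$ \emph{stable} if
\[
\sup_{\kappa\ge1}\kappa^{-1}|\Phi(\rho^\eta_\kappa)-\Phi(\rho^0_\kappa)|\to0\quad\text{whenever}\quad\sqrt{\rho^\eta}\to\sqrt{\rho^0}\ \text{ in }C_c^\infty.
\]
By dominated convergence, any finite sum of terms $\int w(s)s^{-1}\phi_{h,s}\,ds/s$ with $w$ bounded is stable. This includes the regression $\widetilde F_1-\widetilde F_0-D$ of $\Exc$.

\begin{theorem}\label{thm:nogo}
Every stable functional $\Phi$ satisfies
\[
\sup_{\rho\ne0}\frac{|\Phi(\rho)-\Exc(\rho)|}{|\Exc(\rho)|}\ge1,\qquad\sup_{\rho\ne0}\frac{|\Phi(\rho)-\Exc(\rho)|}{\int\rho^{4/3}}\ge c.
\]
\end{theorem}

\begin{proof}
Take smooth functions $a_1,\dots,a_n\ge0$ on $\R^2$ of unit $\Ld$ norm, with $a_i^2\le Cn$, which are positive exactly on disjoint discs inside the unit disc. Take $0\le\beta\in C_c^\infty(0,1)$ of unit norm, and $b_0=n^{-1/2}\sum_{k=1}^n\beta(\cdot-k)$. Let $b_\eta$ be the normalization of $b_0+\eta\tilde b$, where $\tilde b\ge0$ is smooth and positive exactly on $(0,n+2)$. For small $\eta$ we have $b_\eta^2\le C/n$. Set
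\[
\rho^\eta(u)=2\,b_\eta(u_3)^2\sum_ia_i(u_1,u_2)^2.
\]
This density is bounded by $C$ and has mass $2n$. By scaling, $\kappa^{-1}\Exc(\rho_\kappa)=\lambda^{-1}\Exc^\lambda(\rho)$ with $\lambda=1/\kappa$.

For $\eta=0$, occupy twice each orbital $n^{-1/2}\beta(u_3-k)\sum_ia_i$. These orbitals have disjoint supports of diameter less than $3$. The determinant has $P=0$ and $Q\le-n/3$. Thus $\lambda^{-1}\Exc^\lambda(\rho^0)\le-n/3$ for all $\lambda>0$.

For $\eta>0$, let $\Gamma_0$ be the determinant which occupies twice each orbital $a_ib_\eta$. It is the only state of density $\rho^\eta$ with $P=0$. Indeed, $P=0$ forces $\varphi/|\varphi|$ to be constant on each of the $n$ connected tubes. The range of $\gamma$ then lies in the span of these $2n$ spin orbitals, and $\tr\gamma=2n$. As $\lambda\to0$, states within $\lambda^2$ of the infimum $F_\lambda(\rho^\eta)$ have $P\to0$. By Lemma \ref{lem:compact} they converge to $\Gamma_0$, and
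\[
\liminf_{\lambda\to0}\lambda^{-1}\Exc^\lambda(\rho^\eta)\ge Q(\Gamma_0)=-2\sum_iD(a_i^2b_\eta^2)\ge-C\log n.
\]
The last step holds because the potential of $a_i^2b_\eta^2$ is at most $Cn^{-1}\log n$.

Choose $n$ large, then $\eta$ small, then $\kappa$ large. The values of $\kappa^{-1}\Phi$ at $\rho^0_\kappa$ and $\rho^\eta_\kappa$ differ by at most one. Those of $\kappa^{-1}\Exc$ lie below $-n/3$ and in $[-C\log n,0)$ respectively. Both densities have $\kappa^{-1}\int\rho^{4/3}\le Cn$. The two claims follow.
\end{proof}

\section{Conclusion}

Multiscale invariants which pass from $\Ld$ to $\Lu$ at one electron, together with the von Weizs\"acker term, regress the kinetic energy and the strong coupling exchange correlation energy with any relative accuracy, on all densities. At intermediate coupling the error is small compared with the sum of the two. For stable regressions, the kinetic part of this bound cannot be dropped.

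The proof gives neither the filters nor their number, and an effective construction remains to be found. We have not treated the functional defined by pure states. We have also not addressed linear regressions from the non-interacting densities of \cite{HMP}, since our invariants are evaluated on the argument of the functional.

\appendix

\section{Splitting a Density in Position and Scale}
\label{app:split}

\subsection{Gluing States}

\begin{lemma}\label{lem:glue}
Let $\Gamma_i$ be countably many states with densities $\rho_i$. Let $\chi_i\ge0$ satisfy $\sum\chi_i^2\le1$, $\chi_i^2\rho_i\in\cD$ and $\sum\rho_i(\{\chi_i>0\})<\infty$. There is a state $\Gamma$ of density $\sum\chi_i^2\rho_i$ with
\[
T(\Gamma)=\sum_i\Big(\Tw(\chi_i^2\rho_i)+\int\chi_i^2\tau_{\Gamma_i}\Big),\qquad Q(\Gamma)\le\sum_iQ_{\Gamma_i}[\chi_i^2\otimes\chi_i^2],
\]
provided that both sums are finite. Moreover $\iint c_\Gamma\le\sum_i\iint(\chi_i^2\otimes\chi_i^2)\,c_{\Gamma_i}$.
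\end{lemma}

\begin{proof}
Localize $\Gamma_i$ to $\{\chi_i>0\}$. The mean electron numbers are summable, so the tensor product is a density matrix on the Fock space over $\bigoplus_i\Ld(\R^3;\C^2)$. Localize it by the contraction $(f_i)\mapsto\sum\chi_if_i$. The one-body matrix becomes $\sum\gamma_i'$, with $\gamma'_i=\chi_i\gamma_i\chi_i$. The formula for $T$ follows from \eqref{eq:mult}. The two-body matrix gives
\[
c_\Gamma(u,v)=\sum_i\chi_i^2(u)\chi_i^2(v)c_{\Gamma_i}(u,v)-\sum_{i\ne j}\tr_{\C^2}\gamma_i'(u,v)\gamma_j'(v,u).
\]
The integral over $B\times B$ of each term of the last sum is $\tr(1_B\gamma_i'1_B\gamma_j')\ge0$. Integrate against $dB$, or take $B=\R^3$.
\end{proof}

For $\sigma,\rho-\sigma\in\cD$, write $\Lambda(\sigma,\rho)=\Tw(\sigma)+\Tw(\rho-\sigma)-\Tw(\rho)$.

\begin{lemma}\label{lem:upper}
Let $\sigma=\sum\sigma_a$, where the $\sigma_a\in\cD$ are positive on disjoint sets. If $\sigma,\rho-\sigma\in\cD$ and $0<\delta<1$, then
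\[
A_\lambda(\rho)\le\sum_aA_\lambda(\sigma_a)+C\delta W_\lambda(\rho)+C\delta^{-2/3}\int(\rho-\sigma)^{5/3}+\Lambda(\sigma,\rho).
\]
\end{lemma}

\begin{proof}
The sum converges absolutely, since $-\lambda\int\sigma_ap_\rho\le A_\lambda(\sigma_a)\le C\int\sigma_a^{5/3}$. Take near minimizers $\Gamma_a$ for $\sigma_a$, with $\chi_a^2=(1-\delta)1_{\{\sigma_a>0\}}$. Take the state $\Gamma_0$ of Lemma \ref{lem:trial} for $\rho_0=\sigma+(\rho-\sigma)/\delta$, with $\chi_0^2=\delta$. Gluing them gives the density $\rho$. Since $\Tw(\delta\rho_0)\le\delta\Tw(\sigma)+\Tw(\rho-\sigma)$,
\[
P(\Gamma)\le\sum_aP(\Gamma_a)+C\delta\int\rho_0^{5/3}+\Lambda(\sigma,\rho).
\]
Finally $Q(\Gamma)\le(1-\delta)^2\sum Q(\Gamma_a)\le\sum Q(\Gamma_a)+2\delta S(\rho)$, by Lemma \ref{lem:lower}.
\end{proof}

\subsection{Localization at a Variable Scale}

The reverse inequality is harder, because the Coulomb interaction has long range. The next lemma shows that each electron needs to be correlated with only a bounded number of others.

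\begin{lemma}\label{lem:decouple}
Let $0<\delta<1/4$. There is $K\ge\delta^{-8}$, depending only on $\delta$, with the following property. For each $\rho\in\cD$ there is a symmetric kernel $0\le\kappa\le1$, with $\int\kappa(u,v)\rho(v)\,dv\le K$ for all $u$, such that
\[
\sum_aA_\lambda(g_a\rho)\le A_\lambda(\rho)+C\delta W_\lambda(\rho)+\frac\lambda2\iint\kappa\,\Big(1-\sum_ag_a\otimes g_a\Big)\frac{\rho\otimes\rho}{|u-v|}
\]
for all $\lambda\ge0$ and all countable families $g_a\ge0$ with $\sum g_a\le1$ and $g_a\rho\in\cD$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a state of density $\rho$ with $Q(\Gamma)\le0$. We construct a random partition of unity $(\theta_i)$, depending only on $\rho$ and $\delta$, such that $\kappa=\E\sum\theta_i\otimes\theta_i$ obeys the mass bound and
\begin{equation}\label{eq:goal}
\int\rho\sum_i|\nabla\sqrt{\theta_i}|^2\le C\delta\int\rho^{5/3},\qquad Q_\Gamma[\kappa]\le Q(\Gamma)+C\delta S(\rho).
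\end{equation}
This suffices. For each $a$, glue copies of $\Gamma$ with $\chi_i^2=g_a\theta_i$, use \eqref{eq:ims}, and take expectations. Summing over $a$ gives
\[
\sum_aA_\lambda(g_a\rho)\le P(\Gamma)+C\delta\int\rho^{5/3}+\lambda Q_\Gamma\Big[\kappa\sum_ag_a\otimes g_a\Big].
\]
The lemma then follows from $c_\Gamma\ge-\rho\otimes\rho$ and \eqref{eq:goal}.

Let $K_0=\delta^{-8}$. If $\int\rho\le K_0$, take the trivial partition. Otherwise let $R=R_{K_0}$. A Whitney partition provides a smooth $r$ with $R/3\le r\le R$, $|\nabla r|\le C$ and $|\nabla^2r|\le C/r$. Take a smooth $f\ge0$, supported in $[0,1+\delta]$ and equal to one on $[\delta,1]$, with $\sum_kf(\cdot-k)^2=1$ and $|f^{(j)}|\le C\delta^{-j}$ for $j=1,2$. With $x$ uniform in $[0,1]$, set
\[
f_k=f(\log r-k-x),\qquad\mu_k=C_0\delta^{-1}e^{-k},\qquad Y_k(u-v)=e^{-\mu_k|u-v|}.
\]
Each $f_k$ has compact support, on which $e^k\le r\le e^{k+3}$.

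\emph{Step 1: a positive definite kernel.} For $\alpha=(k,l)$ put $n_\alpha=f_kf_l$, $\mu_\alpha=\mu_k$ and $Y_\alpha=Y_k$. Then $n=(n_\alpha)$ is a unit vector field. For a large universal $C_0\ge1$,
\begin{equation}\label{eq:mass}
\mu_\alpha^2\ge|\nabla n|^2+2|\Delta n|\quad\text{on the support of }n_\alpha.
\end{equation}
We claim that the bounded continuous kernel
\[
Z(u,v)=\frac{1-\sum_\alpha n_\alpha(u)n_\alpha(v)Y_\alpha(u-v)}{|u-v|},\qquad Z(u,u)=\sum_\alpha\mu_\alpha n_\alpha(u)^2,
\]
is positive definite. For real $\nu\in C_c^\infty$, let $w_\alpha=(-\Delta+\mu_\alpha^2)^{-1}(n_\alpha\nu)$. Decompose $w=\psi n+\beta$, with $\psi=n\cdot w$. Using $n\cdot\nabla n=0$, $n\cdot\nabla\beta=-\beta\cdot\nabla n$, $n\cdot\Delta n=-|\nabla n|^2$ and one integration by parts,
\[
\int|\nabla w|^2-|\nabla\psi|^2=\int|\nabla\beta+2\psi\nabla n|^2-\psi^2|\nabla n|^2+2\psi\,w\cdot\Delta n.
\]
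At a point $u$, the last two terms involve only those $w_\alpha$ for which $u$ is in the support of $n_\alpha$. So \eqref{eq:mass} gives
\[
\|\nabla\psi\|_2^2\le\sum_\alpha\big(\|\nabla w_\alpha\|_2^2+\mu_\alpha^2\|w_\alpha\|_2^2\big)=\langle\nu,\psi\rangle.
\]
Since $\langle\nu,\psi\rangle^2\le\langle\nu,(-\Delta)^{-1}\nu\rangle\|\nabla\psi\|_2^2$, we get $\langle\nu,\psi\rangle\le\langle\nu,(-\Delta)^{-1}\nu\rangle$. This is the claim.

As in Lemma \ref{lem:lower}, it follows that $\iint Zc_\Gamma\ge-\int Z(u,u)\rho\ge-C\delta^{-1}\int\rho/R$. By Lemma \ref{lem:radii} this is at least $-C\delta S$. Lemma \ref{lem:lower} bounds each term $Q_\Gamma[(n_\alpha\otimes n_\alpha)Y_\alpha]$ from below, and $\E\sum_{k\ne l}f_k^2f_l^2\le\delta$. Discarding the terms with $k\ne l$ thus yields
\begin{equation}\label{eq:yukawa}
\E\sum_kQ_\Gamma[(f_k^2\otimes f_k^2)Y_k]\le Q(\Gamma)+C\delta S.
\end{equation}

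\emph{Step 2: the partition.} For each $k$, cut space by a stationary isotropic Poisson process of planes \cite{SW}, independent of $x$. Choose its intensity so that a segment of length $\ell$ meets $\mu_k\ell$ planes on average. Two points then lie in the same cell with probability $Y_k(u-v)$. Let $\zeta_k$ be a radial probability density supported in $B(0,\delta/\mu_k)$, with $\int|\nabla\sqrt{\zeta_k}|^2\le C\mu_k^2/\delta^2$. For each cell $O$ of the $k$-th process, put
\[
\theta_{k,O}=f_k^2\,(1_O*\zeta_k).
\]
The expected number of these functions which are nonzero at a given point is bounded. Hence Lemma \ref{lem:glue} applies almost surely. By the Cauchy--Schwarz inequality, $\sum_O|\nabla\sqrt{1_O*\zeta_k}|^2\le\int|\nabla\sqrt{\zeta_k}|^2$. Thus $\sum|\nabla\sqrt\theta|^2\le C\delta^{-4}R^{-2}$, and Lemma \ref{lem:radii} gives the first part of \eqref{eq:goal}.

We have $\kappa=\E\sum_k(f_k^2\otimes f_k^2)\widetilde Y_k$, where $\widetilde Y_k=Y_k*\zeta_k*\zeta_k$ lies between $e^{-2\delta}Y_k$ and $e^{2\delta}Y_k$. The function $e^{2\delta}Y_k-\widetilde Y_k$ is nonnegative, and at most $C\delta$ at the origin. It is positive definite because $\widehat Y_k>0$ and $|\widehat\zeta_k|\le1$. Lemma \ref{lem:lower} and \eqref{eq:yukawa} give
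\[
Q_\Gamma[\kappa]\le e^{2\delta}\big(Q(\Gamma)+C\delta S\big)+C\delta S.
\]
Since $Q(\Gamma)\le0$, this is the second part of \eqref{eq:goal}.

Finally, $f_k^2\rho$ has mass at most $K_0$ in every ball of radius $e^k/2$, and $\mu_k\ge e^{-k}$. Hence $\int\kappa(u,v)\rho(v)\,dv\le CK_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}

Let $x\in[0,1]$ and $x'\in[0,1]^3$ be independent and uniform. Let $a$ range over the pairs $(s,z)$ with $s=e^{(k+x)L^2}$, $k\in\Z$, and $z\in s(\Z^3+x')$. Let $g_a$ be the cutoff in \eqref{eq:piece}, rescaled so that $(g_a\rho)_{s,z}=\sigma_t[\rho_{s,z}]$. The $g_a$ are positive on disjoint sets. The normalized integrals in \eqref{eq:split} and \eqref{eq:splitW} equal $\E\sum\cE_\lambda(g_a\rho)$ and $\E\sum\Tw(g_a\rho)$. Their integrands are measurable by the continuity results of Appendix \ref{app:local}.

Where $g_a>0$ we have $s\ge L^2R_t$. The angle in \eqref{eq:piece} therefore has gradient at most $C/(LR_t)$. With $\sigma=\sum g_a\rho$, formula \eqref{eq:ims} gives
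\[
\Lambda(\sigma,\rho)\le CL^{-2}\int\rho^{5/3}.
\]
This proves \eqref{eq:splitW}. By \eqref{eq:zero}, we may now assume $\int\rho>1$.

Suppose that $|u-v|\le L\min(R_t(u),R_t(v))$. Then $|\log R_t(u)-\log R_t(v)|\le L$, and $|u-v|\le s/L$ if $g_a(u)>0$. Except with probability $C/L$, there is thus an $a$ with $g_a(u)=g_a(v)=1$. In particular $\E\int(\rho-\sigma)^{5/3}\le CL^{-1}\int\rho^{5/3}$. Now let $J\ge0$ be a symmetric kernel with
\begin{equation}\label{eq:J}
\int J(u,v)\rho(v)\,dv\le Kp_\rho(u),\qquad\int_{|u-v|\ge\ell}J(u,v)\rho(v)\,dv\le\frac{2K}\ell
\end{equation}
for all $u$ and $\ell>0$. Separating the pairs above from the others gives
\begin{equation}\label{eq:Jsmall}
\E\iint J\Big(1-\sum_ag_a\otimes g_a\Big)\rho\otimes\rho\le\frac{CK}L\int\rho\,p_\rho+\frac{4K}L\int\frac\rho{R_t}\le\frac{CK}L\,S.
\end{equation}

Take $\kappa$ and $K$ from Lemma \ref{lem:decouple}. By \eqref{eq:balls}, $J=\kappa/(2|u-v|)$ satisfies \eqref{eq:J}. Lemmas \ref{lem:upper} and \ref{lem:decouple} then yield
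\[
\Big|A_\lambda(\rho)-\E\sum_aA_\lambda(g_a\rho)\Big|\le C\big(\delta+K/L\big)W_\lambda(\rho).
\]

We treat $S$ in the same way. Let $m=\rho(B)$ and $m_a=(g_a\rho)(B)$. Both $\vartheta(m)$ and $(m-1)_+^2$ are superadditive, so
\[
0\le\vartheta(m)-\sum_a\vartheta(m_a)\le\min\Big(2m,\ m^2-\sum_am_a^2\Big).
\]
The balls with $m\ge K$ contribute at most $CK^{-1/3}S\le C\delta S$, by \eqref{eq:heavy} and Lemma \ref{lem:radii}. The others are covered by \eqref{eq:Jsmall} with $J(u,v)=\int_{B\ni u,v,\ \rho(B)<K}dB$, which satisfies \eqref{eq:J}. Taking $L\ge K/\delta$ proves \eqref{eq:split} with $C\delta$ in place of $\delta$. \qed

\section{Energy of a Single Piece}
\label{app:local}

In this appendix $L$ is fixed, and constants may depend on it. Let $r_0=\frac12L^{-2}e^{-L^2}$. Let $\cS$ be the set of $\sigma\in\cD$ supported in $[0,1]^3$ which give mass at most $1/2$ to every ball of radius $r_0$. It contains all $\sigma_t[\rho]$, and its elements have bounded mass. Write
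\begin{equation}\label{eq:I}
\cE_\lambda(\sigma)=I_\lambda(\sigma)-\lambda\int(\sigma(B)-1)_+^2\,dB,\qquad I_\lambda=F_\lambda-\Tw=\inf_\Gamma(P+\lambda V).
\end{equation}
The integral involves only radii above $r_0$. It is bounded on $\cS$, and continuous for weak convergence of measures.

Lemma \ref{lem:trial} with $r=r_0$ gives $0\le I_\lambda\le C(1+\lambda)$ for densities in the cube with mass at most one in each ball of radius $r_0$. If $\sigma\in\cS$ and $\sigma',\sigma-\sigma'\in\cD$, it follows that
\begin{equation}\label{eq:fill}
I_\lambda(\sigma)\le I_\lambda(\sigma')+C(1+\lambda)\int(\sigma-\sigma')+\Lambda(\sigma',\sigma).
\end{equation}
Indeed, let $t=2\int(\sigma-\sigma')$. We may assume $0<t<1$. Then apply the convexity of $F_\lambda$ to $\sigma=(1-t)\sigma'+t(\sigma'+(\sigma-\sigma')/t)$.

\subsection{Continuity}

\begin{lemma}\label{lem:compact}
Let $\Gamma_n$ be states with bounded $T$ and $V$, whose densities are supported in a fixed cube. A subsequence converges in trace norm to a state $\Gamma$. Along it the densities converge in $\Lu$, $P(\Gamma)\le\liminf P(\Gamma_n)$ and $V(\Gamma)\le\liminf V(\Gamma_n)$.
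\end{lemma}

\begin{proof}
The Dirichlet kinetic operator on the Fock space of the cube has compact resolvent, and dominates a multiple of $\cN^{5/3}$. Along a subsequence, $\Gamma_n$ and $\gamma_n$ thus converge in trace norm. The positive form $V$ is lower semicontinuous. The functions $\varphi_n=\gamma_n^{1/2}(u,\cdot)$ converge to $\varphi$ in $\Ld$, weakly in $H^1$, and we may assume almost everywhere. On $\{\varphi\ne0\}$, the field $\nabla\varphi_n-(\varphi_n/|\varphi_n|)\nabla|\varphi_n|$ then converges weakly to the same expression in $\varphi$. Its squared modulus is $2\tau_{\Gamma_n}$, which gives the bound on $P$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\sigma_n,\sigma_n'\in\cS$ converge weakly to the same measure $\sigma$, and let $\lambda_n,\lambda_n'\to\lambda\in[0,\infty]$. If $\lambda<\infty$, assume that $\Tw(\sigma_n)$ and $\Tw(\sigma'_n)$ are bounded. Then
\[
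\frac{I_{\lambda_n}(\sigma_n)}{1+\lambda_n}-\frac{I_{\lambda'_n}(\sigma'_n)}{1+\lambda'_n}\longrightarrow0.
\]
\end{lemma}

\begin{proof}[Proof for $\lambda<\infty$]
Here $\sigma\in\cS$, and we may assume that $\sigma_n\to\sigma$ in $\Lu$ and almost everywhere. It suffices to show $I_{\lambda_n}(\sigma_n)\to I_\lambda(\sigma)$. Near minimizers can be taken with $V\le D(\sigma_n)$, which is bounded. Lemma \ref{lem:compact} gives the lower bound.

For the upper bound, take a state $\Gamma$ of density $\sigma$ and $0<\delta<1$. Replace its sectors with more than $n_0$ electrons by the vacuum. Then localize by a finite rank spectral projection $\Pi$ of the new one-body matrix. For large $n_0$ and $\Pi$ we obtain a state $\widetilde\Gamma$, of density $\tilde\sigma$, with
\[
\tilde\gamma\le\gamma,\qquad\int(\sigma-\tilde\sigma)\le\delta,\qquad V(\widetilde\Gamma)\le V(\Gamma)+\delta.
\]
For the last bound, write $1-\Pi\otimes\Pi=\Pi^\perp\otimes1+\Pi\otimes\Pi^\perp$ and apply Hardy's inequality in the variable of $\Pi^\perp$. The Coulomb energy of each remainder is at most $Cn_0$ times the discarded part of $\tr(1-\Delta)\gamma$, which tends to zero as $\Pi$ grows. Since $\frac12\tr(-\Delta)(\gamma-\tilde\gamma)\ge\Tw(\sigma-\tilde\sigma)$, we also have
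\begin{equation}\label{eq:Ptilde}
P(\widetilde\Gamma)+\Lambda(\tilde\sigma,\sigma)\le P(\Gamma).
\end{equation}

On $\{\sigma>0\}$ define
\[
f_n=\sqrt{\sigma_n/\sigma}\ \cos\min\Big(\frac\pi2,\ \delta\big(\log(\sigma_n/\sigma)-1\big)_+\Big),
\]
and let $f_n=1$ elsewhere. Then $f_n\le C_\delta$ and $f_n\to1$ almost everywhere. The square roots of $f_n^2\sigma$ and $\sigma_n-f_n^2\sigma$ are Lipschitz functions of $(\sqrt{\sigma_n},\sqrt\sigma)$. The chain rule gives
\[
\Lambda(f_n^2\sigma,\sigma_n)\le C\delta^2\Tw(\sigma_n)+C_\delta\int_{\{\sigma_n>e\sigma>0\}}|\nabla\sqrt\sigma|^2,
\]
and the last integral tends to zero.

Because $\Pi$ has finite rank, $\|(f_n-1)\Pi\|\to0$. So $c_nf_n\Pi$ is a contraction for some constants $c_n\le1$ tending to one. Localizing $\widetilde\Gamma$ by it gives a state of density $\sigma_n''=c_n^2f_n^2\tilde\sigma\le\sigma_n$. By \eqref{eq:mult} and dominated convergence, its energies $P$ and $V$ tend to those of $\widetilde\Gamma$. Subadditivity of $\Tw$ gives
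\[
\Lambda(\sigma_n'',\sigma_n)\le\Lambda(f_n^2\tilde\sigma,f_n^2\sigma)+\Lambda(f_n^2\sigma,\sigma_n).
\]
The first term tends to $\Lambda(\tilde\sigma,\sigma)$, by \eqref{eq:mult} for the vector $(\sqrt{\tilde\sigma},\sqrt{\sigma-\tilde\sigma})$. Now \eqref{eq:fill} and \eqref{eq:Ptilde} yield $\limsup I_{\lambda_n}(\sigma_n)\le P(\Gamma)+\lambda V(\Gamma)+O(\delta)$.
\end{proof}

\begin{proof}[Proof for $\lambda=\infty$]
We turn classical configurations into determinants, in the spirit of \cite{Lewin18}. Take states $\Gamma_n$ of density $\sigma_n$ with $V(\Gamma_n)\le I_{\lambda_n}(\sigma_n)/\lambda_n+o(1)\le C$. For small $\delta$, fix a grid of cubes $O$ of side $\delta^2$ whose faces are $\sigma$-null. Fix Lipschitz cutoffs $0\le\chi_O\le1$ supported inside the cubes, such that $(1-\sum\chi_O^2)^{1/2}$ is Lipschitz and $\int(1-\sum\chi_O^2)\,d\sigma\le\delta$.

Sample the electron positions from $\Gamma_n$, and delete every point which has a neighbor within distance $\delta$. On average at most $2\delta V(\Gamma_n)$ points are deleted. The others lie in distinct cubes. Let $p_O$ be the probability that $O$ contains one, and $m_O=\int\chi_O^2\sigma_n'$. Keep the point in $O$ with probability $\min(1,m_O/p_O)$, and replace it by the orbital $\chi_O\sqrt{\sigma_n'/m_O}$.

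The mixture of the resulting determinants has $P=0$ and $V\le(1+C\delta)V(\Gamma_n)$. Its density is
\[
\sigma_n''=\sum_O\min(1,p_O/m_O)\,\chi_O^2\,\sigma_n'\le\sigma_n'.
\]
We have $\sigma_n(O)-\sigma_n'(O)\to0$, and $p_O\le\sigma_n(O)$ with total difference at most $C\delta$. Hence $\int(\sigma_n'-\sigma_n'')\le C\delta$ for large $n$. By \eqref{eq:ims}, $\Lambda(\sigma_n'',\sigma_n')\le C_\delta$. So \eqref{eq:fill} gives $I_{\lambda_n'}(\sigma_n')/\lambda_n'\le V(\Gamma_n)+C\delta+o(1)$. Let $\delta\to0$ and exchange the two sequences.
\end{proof}

\subsection{Proof of Lemma \ref{lem:finite}}

Fix a smooth $0\le\psi\le1$, supported in $B(0,6)$ and equal to one on $[-1,2]^3$. For each $n$, write $\psi=\sum\psi_i$ as a finite sum of smooth nonnegative functions with supports of diameter at most $1/n$. Note that $|a_\lambda|\le C$, and that $a_\lambda(\rho)=0$ if $|y(\rho)|\le1$, by \eqref{eq:zero}.

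Fix $\eta'>0$, $m_0\ge2$ and a metric on $[0,\infty]$. We claim that for some $n$,
\begin{equation}\label{eq:pair}
|a_\lambda(\rho)-a_{\lambda'}(\rho')|\le\eta'\Big(1+\frac{e(\rho)}{1+\lambda}+\frac{e(\rho')}{1+\lambda'}\Big)
\end{equation}
whenever $|y(\rho)|,|y(\rho')|\le2m_0$ and the pairs $(y(\rho),\lambda)$, $(y(\rho'),\lambda')$ are within $1/n$ of each other.

Otherwise there are counterexamples $\rho_n,\rho_n',\lambda_n,\lambda_n'$. Along a subsequence, $\psi\rho_n$ and $\psi\rho_n'$ have a common weak limit, and $\lambda_n,\lambda_n'$ have a common limit. Fix $u\in[0,1]^3$. Quantiles of weakly convergent measures converge outside a countable set. So the values $\min(R_t(u),1/2)$ for $\rho_n$ and $\rho_n'$ have a common limit for all but countably many $t$. These functions of $u$ are $1$-Lipschitz. Using a countable dense set of points, we get uniform convergence on the cube for almost every $t$. For such $t$, the pieces $\sigma_n=\sigma_t[\rho_n]$ and $\sigma_n'=\sigma_t[\rho_n']$ have a common weak limit. Consider the bounded quantity
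\[
\Big(\Big|\frac{\cE_{\lambda_n}(\sigma_n)}{1+\lambda_n}-\frac{\cE_{\lambda_n'}(\sigma_n')}{1+\lambda_n'}\Big|-\frac{\eta'\Tw(\sigma_n)}{1+\lambda_n}-\frac{\eta'\Tw(\sigma_n')}{1+\lambda_n'}\Big)_+.
\]
Along any subsequence where it is positive, the hypotheses of Lemma \ref{lem:cont} hold. By that lemma and \eqref{eq:I}, it tends to zero. Averaging over $t$ contradicts the failure of \eqref{eq:pair}, which proves the claim.

Take a finite continuous partition of unity $(\pi_j)$ on $\{|y|\le2m_0\}\times[0,\infty]$, with supports of diameter less than $1/n$. Among the pairs $(\rho,\lambda)$ with $\pi_j(y(\rho),\lambda)>0$, choose one which minimizes $e(\rho)/(1+\lambda)$ up to an error of one. Let $G_j$ be its value of $a_\lambda(\rho)$, or zero if there is no such pair. By \eqref{eq:pair}, $\sum G_j\pi_j$ differs from $a_\lambda(\rho)$ by at most $2\eta'(1+e(\rho)/(1+\lambda))$.

Define $G$ by multiplying this sum by a cutoff which equals one for $1\le|y|\le m_0$ and vanishes unless $1/2<|y|<2m_0$. Then
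\[
|a_\lambda(\rho)-G(y(\rho),\lambda)|\le\Big(8\eta'+\frac C{m_0}\Big)\,\omega(|y(\rho)|)+\frac{2\eta'e(\rho)}{1+\lambda}.
\]
Take $\eta'$ small and $m_0$ large. \qed

\section{Proof of Theorem \ref{thm:canon}}
\label{app:canon}

The lower bound is immediate. Let $\delta=N^{-1/12}$, $b=\int\rho^{4/3}$ and $W=\int\rho^{5/3}+\lambda b$. We have $F_\lambda^N\le T+\lambda D\le F_\lambda+C\lambda b$, so we may assume that $\delta$ is small. Put $\rho^+=(1+\delta)\rho$ and $N^+=(1+\delta)N$. Lemma \ref{lem:upper} gives $A_\lambda(\rho^+)\le A_\lambda(\rho)+C\delta W$. The Hardy--Littlewood--Sobolev and H\"older inequalities give $D(\rho^+)\le CN^{2/3}b=C\delta^{-8}b$.

\emph{Step 1: small number fluctuations.} Take a near minimizer $\Gamma_0$ for $\rho^+$ with $Q(\Gamma_0)\le0$. Cut and glue it as in Step 2 of Lemma \ref{lem:decouple}, using a single Poisson process with $\mu=\delta^2b/N$ and no factor $f_k$. The kinetic cost is at most $C\mu^2N/\delta^2\le C\delta^2\int\rho^{5/3}$. The kernel $Z=(1-Y)/|u-v|$ is positive definite, and equals $\mu$ on the diagonal. As before, this gives $Q_{\Gamma_0}[\widetilde Y]\le Q(\Gamma_0)+C\delta b$.

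The Fourier transforms of $Y$ and $Z$ at frequency $\xi$ are $8\pi\mu/(|\xi|^2+\mu^2)^2$ and $4\pi\mu^2/(|\xi|^2(|\xi|^2+\mu^2))$. Hence $2Z/\mu-\widetilde Y$ is positive definite, and Lemma \ref{lem:lower} gives
\[
\iint\widetilde Yc_{\Gamma_0}\le2N^++\frac4\mu\big(Q(\Gamma_0)-Q_{\Gamma_0}[Y]\big)\le CN\delta^{-2}.
\]
Since $\Var\cN=N^++\iint c_\Gamma$, Lemma \ref{lem:glue} bounds the expected variance of the glued state. The variance and the excess energy above $A_\lambda(\rho^+)$ are both nonnegative. Markov's inequality thus provides a state $\Gamma$ of density $\rho^+$ with
\[
P(\Gamma)+\lambda Q(\Gamma)\le A_\lambda(\rho)+C\delta W,\qquad\Var\cN\le CN\delta^{-2}.
\]
If $Q(\Gamma)>0$, we replace $\Gamma$ by the quasi-free state with the same $\gamma$, which preserves both bounds.

\emph{Step 2: an $N$-electron state.} Expectations now refer to $\Gamma$. The variable $x=\cN/N^+-1$ satisfies $\E x=0$ and $\E x^2\le C\delta^{10}$. Call a sector good if $|x|\le\delta/2$, in which case $\cN\ge N$. Call it bad otherwise. Both $p=\E1_{\rm bad}$ and $q=\E(1+x)1_{\rm bad}$ are at most $C\delta^8$. Let $\gamma_{\rm bad}\le p$ and $\rho_{\rm bad}$ be the contributions of the bad sectors to $\gamma$ and $\rho^+$.

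Reduce each good sector to $N$ electrons by a partial trace, and multiply its probability by $(1-\delta)(1+x)$. The missing probability is $t=\delta+(1-\delta)q$. Assign it to an $N$-electron state with $Q\le0$ and one-body matrix
\[
\gamma'=\frac{\delta\gamma+(1-\delta)\gamma_{\rm bad}}{(1+\delta)t}.
\]
Such a state exists because $\tr\gamma'=N$, and $\gamma'\le1$ since $p\le\delta^2$. The mixture $\Gamma^N$ has one-body matrix $\gamma/(1+\delta)$. Its density is $\rho$, and $P(\Gamma^N)\le P(\Gamma)$. It remains to prove $Q(\Gamma^N)\le Q(\Gamma)+C\delta b$.

\emph{Step 3: the Coulomb energy.} For a configuration with $n_B$ electrons in the ball $B$, let
\[
J(\sigma)=\int\big(n_B(n_B-1)-2n_B\sigma(B)+\sigma(B)^2\big)\,dB.
\]
In a state of density $\sigma'$, its mean is $Q+D(\sigma'-\sigma)$. With $m=\sigma(B)$, the integrand is at least $-n_B\min(1,2m)$, and at least $-2m$.

Let $j(a)=J(a\rho^+)$. It is a quadratic polynomial in $a$ with leading coefficient $D(\rho^+)$. For $0\le a\le2$ we have $j(a)\ge-H$, where $H$ is the sum of $4p_{\rho^+}$ over the electrons. Thus $\E H\le Cb$, and $\E|j(1)|\le Cb$ since $\E j(1)=Q(\Gamma)\le0$. In a good sector, the bound $j(1-x/\delta)\ge-H$ controls $xj'(1)$ and gives
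\[
j(1+x)\le j(1)+\delta\,(j(1)+H)+2\delta^{-1}x^2D(\rho^+).
\]
The mean of $J(\rho)$ over the $N$-point subsets of a configuration is at most $(N/\cN)^2j(1+x)$. Moreover $(1-\delta)(1+x)(N/\cN)^2=1+O(\delta)$. The good sectors therefore contribute at most $\E\,1_{\rm good}\,j(1)+C\delta b$ to $Q(\Gamma^N)$.

From now on let $m=\rho^+(B)$. Applying $S\le C\int\rho^{4/3}$ to $\rho^+/p$ gives $\int\min(pm,m^2)\,dB\le Cp^{2/3}b$. The two lower bounds on the integrand of $J$ then yield $\E\,1_{\rm bad}\,j(1)\ge-Cp^{2/3}b$. So the good sectors contribute at most $Q(\Gamma)+C\delta b$.

The remaining state contributes at most $\delta^{-1}D(\rho_{\rm bad}-q\rho^+)$. Now $\rho_{\rm bad}(B)-pm$ is the covariance of $1_{\rm bad}$ and $n_B$. Its square is at most $\min(p\Var n_B,m^2)$. The function $v_B=\Var n_B-m+\min(m,m^2)$ is nonnegative, and $\int v_B\,dB\le Q(\Gamma)+S(\rho^+)\le Cb$. Hence
\[
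D(\rho_{\rm bad}-p\rho^+)\le\int\big(pv_B+\min(pm,m^2)\big)\,dB\le Cp^{2/3}b.
\]
Also $(p-q)^2D(\rho^+)\le C\delta^8b$. The remaining contribution is thus at most $C\delta b$, which completes the proof. \qed

\end{document}
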